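# BILEVEL STRONG VECTOR EQUILIBRIUM PROBLEMS OVER NONCONVEX SOLUTION SETS: AN EXACT CONDITION FOR UPPER LEVELS OF NASH TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel strong vector equilibrium problems whose lower level has a compact solution set and whose upper level is of Nash type: the variable is split into finitely many blocks, and each of finitely many criteria evaluates the deviation of one block. Under standard semicontinuity and quasiconvexity assumptions, a solution exists for all such criteria and all compatible closed convex constraints on the separate blocks if and only if the lower level solution set is *asynchronously convex*. This means that one can move inside the set from any point towards any other by arbitrarily small steps, each block using its own positive step length. In finite dimensions, a uniform version of this property characterizes the solution sets of continuous variational inequalities on compact convex product sets that satisfy a Minty condition relative to a Henig dilating cone. We apply the results to nonconvex efficient sets of separable and quadratic problems, to Rosen's theorem, and to restricted strong cone saddle points.

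**Keywords.** Strong vector equilibrium problem; Bilevel problem; Nonconvex shared constraint; Henig dilating cone; Tikhonov regularization; Strong cone saddle point.

## 1. INTRODUCTION

Fan's minimax inequality [1] is the basic existence theorem for equilibrium problems on compact convex sets [2]. Among its vector forms [3, 4], the one that corresponds to Pareto optimality is the strong problem. For a bifunction $\psi:K\times K\to Y$ and an ordering cone $C\subseteq Y$, it reads

$$(SVEP)\qquad \text{find } \bar x\in K \text{ such that } \psi(\bar x,y)\notin -C\setminus\{0\} \text{ for all } y\in K.$$

We denote its solution set by $S_\psi$. In a bilevel problem, a second equilibrium problem is posed on $S_\psi$. Moudafi [5] considered the scalar case, and Chadli, Ansari and Al-Homidan [6] the weak vector case. Capătă [7] introduced the problem with two strong levels and applied it to games having $S_\psi$ as a shared constraint.

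The existence theorems of [7] assume that

$$\psi(x,y)\notin -C\setminus\{0\}\quad\Longrightarrow\quad \psi(y,x)\in -C. \tag{1.1}$$

Under the usual convexity and hemicontinuity assumptions, Minty's argument then makes $S_\psi$ convex. Solution sets of vector problems, however, are usually curved. We therefore ask what shape $S_\psi$ must have for the upper level to be solvable.

We answer this question for compact $S_\psi$ and for upper levels with the structure found in games. The variable is $x=(x_1,\dots,x_N)$, and each component of the upper level bifunction $\Phi(x,y)$ depends on all of $x$, but on only one block of $y$. The upper level may also impose a closed convex constraint on each block. Theorem 3.1 shows that, under standard assumptions on $\Phi$, all such feasible problems are solvable exactly when the following holds:

> for all $a,b\in S_\psi$ there are arbitrarily small $t_1,\dots,t_N>0$ such that $\big(a_j+t_j(b_j-a_j)\big)_{j=1}^N\in S_\psi$.

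For $N=1$ this is convexity, so some structure in the upper level is indispensable for going further. For $N\ge2$ the condition admits curved arcs, surfaces given by a nonlinear equation, and efficient sets of separable problems. The theorem cannot be obtained by scalarizing with a strictly positive functional (Remark 3.1). Its proof uses the simplicial complex formed by the groups of criteria that can be improved together.

We then replace (1.1), for lower levels that are convex games, by the weaker requirement that $\psi(y,x)$ avoid some Henig dilating cone whenever $x\in S_\psi$. Tikhonov regularization remains valid when the upper level is also a convex game (Theorem 3.2). In finite dimensions we determine all the solution sets that arise in this way (Theorem 3.3).

Theorem 3.1 extends Rosen's existence theorem for games with a convex shared constraint [8]. Extensions to quasiconvex costs keep the constraint convex [9, 10, 11], while Debreu's theorem [12] needs continuity assumptions on the players' constrained problems. Nonconvex shared constraints have been treated through first-order notions of equilibrium [13], for potential games [14], and for constraint functions that are concave in each player's variable [15]. We use neither a potential nor a constraint qualification.

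Several ingredients have precedents. For scalar blocks, our condition is closely related to those describing strict suns for the maximum norm in approximation theory [16, 17]. Lemma 2.2 is a version of the acyclicity of Menger-connected sets [18, 19], and Lemma 2.3 belongs to the family of Fan–Browder theorems for generalized convexities [20, 21]. These tools give weak solutions, and the main step here is the passage to strong ones. Sznajder and Gowda [22] showed that Tikhonov limits for $P_0$ complementarity problems are weakly Pareto minimal. The hypothesis of Theorem 3.2 is modelled on the $P_*(\kappa)$ property [23].

Section 2 contains the definitions and four lemmas. The main results are proved in Section 3. Section 4 treats efficient sets, and Section 5 treats restricted equilibria and saddle points.

## 2. PRELIMINARIES

Let $X_1,\dots,X_N$ be real Hausdorff topological vector spaces and let $X=\prod_jX_j$. A *box* is a product $A=\prod_jA_j$ of convex sets $A_j\subseteq X_j$. Throughout, $K$ is a nonempty closed box. We write $\Delta_m$ for the unit simplex of $\mathbb R^m$. For $a,b\in X$ and $t\in[0,1]^N$, put

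$$[a,b]_t=\big(a_j+t_j(b_j-a_j)\big)_{j=1}^N .$$

**Definition 2.1.** A set $S\subseteq X$ is called:

- (i) *asynchronously convex* if, for all $a,b\in S$ and $\eta\in(0,1]$, there is $t\in(0,\eta)^N$ with $[a,b]_t\in S$;
- (ii) *uniformly asynchronously convex* if there is $M\ge1$ such that, for all $a,b\in S$ and $s\in(0,1/M]$, there is $t\in[s,Ms]^N$ with $[a,b]_t\in S$.

Convexity implies (ii), and (ii) implies (i). Both properties are preserved by intersection with a box.

**Example 2.1.** Let $X_j=\mathbb R$ for all $j$.

(a) Let $h:K\to\mathbb R$ be continuous and strictly increasing in each variable, and let $I$ be a closed interval, possibly a point. Then $S=h^{-1}(I)$ is asynchronously convex. Indeed, if $a,b\in S$ are comparable coordinatewise, their segment lies in $S$. Otherwise $t\mapsto h([a,b]_t)$ takes values above and below $h(a)$ on the connected set $(0,\eta)^N$, so it also takes the value $h(a)$.

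(b) Let $S\subseteq K$ be defined by finitely many inequalities $h_r\le0$. Suppose that each $h_r$ is continuous and strictly increasing in each variable on which it depends. Then $S$ is asynchronously convex. To step from $a$ towards $b$, first move the decreasing coordinates. Every constraint involving one of them becomes slack, and it remains satisfied if the other coordinates then move little enough. The remaining constraints satisfy $h_r([a,b]_t)\le h_r(b)\le 0$.

A real function $h$ on a convex set is *explicitly quasiconvex* if $h((1-t)u+tv)\le\max\{h(u),h(v)\}$ for $0<t<1$, with strict inequality when $h(u)\ne h(v)$.

**Definition 2.2.** Let $A$ be a box and $D\subseteq A$. A bifunction $\Phi:D\times A\to\mathbb R^m$ is *of Nash type* if each component has the form $\Phi_i(x,y)=\phi_i(x,y_{j(i)})$ for some index $j(i)$, and:

- (i) $\phi_i(\cdot,u)$ is upper semicontinuous on $D$ for every $u\in A_{j(i)}$;
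- (ii) $\phi_i(x,\cdot)$ is explicitly quasiconvex, and upper semicontinuous on segments, for every $x\in D$;
- (iii) $\Phi(x,x)=0$ for every $x\in D$.

It is a *convex game on $K$* if, moreover, $D=A=K$, $m=N$, $j(i)=i$, and all the functions $\phi_i(x,\cdot)$ are convex.

Real-valued convex functions satisfy (ii). Convex games are always ordered by $\mathbb R^N_+$. Changing one block at a time shows that, for a convex game $\psi$,

$$S_\psi=\{x\in K\mid \psi(x,y)\in\mathbb R^N_+\text{ for all } y\in K\}. \tag{2.1}$$

In particular, this set is closed.

**Definition 2.3** (cf. [24]). A *dilating cone* is an open convex cone $H\subseteq\mathbb R^N$ with $\mathbb R^N_+\setminus\{0\}\subseteq H$ and $0\notin H$.

Every dilating cone satisfies $H+\mathbb R^N_+\subseteq H$.

A compact metrizable space is *acyclic* if it is nonempty and has the rational Čech cohomology of a point. We use the following case of the Eilenberg–Montgomery coincidence theorem.

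**Lemma 2.1** ([25], see also [26]). *Let $\Gamma$ be compact and metrizable, and let $\pi,q:\Gamma\to\Delta_n$ be continuous. If $\pi^{-1}(\lambda)$ is acyclic for every $\lambda\in\Delta_n$, then $\pi(\gamma)=q(\gamma)$ for some $\gamma\in\Gamma$.*

**Lemma 2.2.** *If $X$ is finite dimensional, every nonempty compact asynchronously convex set $S\subseteq X$ is acyclic.*

*Proof.* Suppose that $S$ is the disjoint union of nonempty closed sets $S_0$ and $S_1$. Choose $a\in S_0$ and $b\in S_1$ at minimal distance for a norm of the form $\sum_j|x_j|$. A point $[a,b]_t\in S$ with all $t_j$ positive and small enough belongs to $S_0$ and is closer to $b$. This contradiction shows that $S$ is connected.

We prove by induction on $q\ge1$ that $\check H^q(S)=0$ for all such sets. Choose linear coordinates in each $X_j$. A hyperplane on which one coordinate is constant cuts $S$ into closed parts $S^-$ and $S^+$, with intersection $S^0$. All three are intersections of $S$ with boxes. In the Mayer–Vietoris sequence

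$$\check H^{q-1}(S^-)\oplus\check H^{q-1}(S^+)\to\check H^{q-1}(S^0)\to\check H^q(S)\to\check H^q(S^-)\oplus\check H^q(S^+)$$

the first map is onto. For $q=1$ this holds because $S^0$ is empty or connected, and for $q>1$ it follows from the induction hypothesis. Hence the last map is injective.

A nonzero class on $S$ therefore remains nonzero on one of the two parts. Repeated bisection gives nested compact sets shrinking to a point, on each of which the class is nonzero. This contradicts the continuity of Čech cohomology. $\square$

**Lemma 2.3.** *Let $S\subseteq X$ be nonempty, compact and asynchronously convex, and let $P:S\to2^S$ satisfy:*

- (i) *each $P(x)$ is a nonempty intersection of $S$ with a box;*
- (ii) *$\{x\in S\mid y\in P(x)\}$ is open in $S$ for every $y\in S$.*

*Then $x\in P(x)$ for some $x\in S$.*

*Proof.* By compactness and a partition of unity, there are $y^1,\dots,y^n\in S$ and a continuous $p:S\to\Delta_n$ such that $p_r(x)>0$ implies $y^r\in P(x)$. For $\lambda\in\Delta_n$, put

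$$I(\lambda)=\{r\mid\lambda_r\ge1/n\},\qquad R(\lambda)=S\cap\prod_{j}\operatorname{co}\{y^r_j\mid r\in I(\lambda)\}.$$

The sets $R(\lambda)$ are nonempty and compact, and they lie in one product of finite dimensional subspaces. They are acyclic by Lemma 2.2. Since $I(\lambda')\subseteq I(\lambda)$ for $\lambda'$ near $\lambda$, the graph $\Gamma$ of $R$ is compact.

Apply Lemma 2.1 to $\pi(\lambda,x)=\lambda$ and $q(\lambda,x)=p(x)$. We obtain $x\in R(p(x))$. Every $y^r$ with $r\in I(p(x))$ belongs to $P(x)$, so (i) gives $R(p(x))\subseteq P(x)$. $\square$

For a simplicial complex $\mathcal K$ with vertices in $\{1,\dots,m\}$, let $|\mathcal K|$ be the set of points of $\Delta_m$ whose support belongs to $\mathcal K$.

**Lemma 2.4.** *Let $S$ be a compact Hausdorff space. Assign to each $x\in S$ such a complex $\mathcal K(x)$, and suppose that:*

- (i) *$|\mathcal K(x)|$ is nonempty and contractible for every $x$;*
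- (ii) *$\{x\mid I\in\mathcal K(x)\}$ is open for every $I$.*

*Then there is a continuous $\mu:S\to\Delta_m$ with $\mu(x)\in|\mathcal K(x)|$ for all $x$.*

*Proof.* List the distinct values $\mathcal K_1,\dots,\mathcal K_n$ in order of nondecreasing number of faces. The sets $F_r=\{x\mid\mathcal K(x)\subseteq\mathcal K_r\}$ are closed by (ii). Put $E_r=F_1\cup\dots\cup F_r$ and $E_0=\emptyset$. By the choice of order, $\mathcal K(x)=\mathcal K_r$ on $F_r\setminus E_{r-1}$.

Suppose that $\mu$ has been constructed on $E_{r-1}$. It maps $E_{r-1}\cap F_r$ into $|\mathcal K_r|$. This is a compact contractible polyhedron, hence a retract of $\mathbb R^m$. By Tietze's theorem, the restriction extends to a continuous map $F_r\to|\mathcal K_r|$. Gluing the two maps gives the required selection on $E_r$. Finally, $E_n=S$. $\square$

## 3. MAIN RESULTS

Let $A\subseteq K$ be a closed box that meets $S_\psi$. Its factors are the constraints that the upper level imposes on the separate blocks. We consider

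$$(BSVEP)\qquad\text{find }\bar x\in S_\psi\cap A\text{ such that }\Phi(\bar x,y)\notin-\mathbb R^m_+\setminus\{0\}\text{ for all }y\in S_\psi\cap A.$$

The formulation in [7] has $A=K$. The first theorem is meant to be applied with $S=S_\psi$, and it makes no other assumption on the lower level.

**Theorem 3.1.** *Let $S\subseteq K$ be nonempty and compact. The following statements are equivalent:*

- (a) *$S$ is asynchronously convex.*
- (b) *For every closed box $A\subseteq K$ meeting $S$, every $m$, and every $\Phi:(S\cap A)\times A\to\mathbb R^m$ of Nash type, there is $\bar x\in S\cap A$ such that*
$$\Phi(\bar x,y)\notin-\mathbb R^m_+\setminus\{0\}\quad\text{for all }y\in S\cap A.$$
- (c) *Statement (b) holds in the special case where $A$ is a product of segments, possibly degenerate, $m=N$, and $\Phi_j(x,y)=D_jg(x)(y_j-x_j)$. Here $g$ is a strongly convex quadratic function on $A$, and $D_j$ is the derivative with respect to the $j$th block.*

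*Proof.* Clearly (b) implies (c). In Steps 1 and 2 we prove that (a) implies (b). Replacing $S$ by $S\cap A$, we may assume $S\subseteq A$. Suppose that there is no solution.

Step 1. For $x\in S$, let $\mathcal K(x)$ consist of the nonempty sets $I\subseteq\{1,\dots,m\}$ for which some $y\in S$ satisfies $\Phi_i(x,y)<0$ for all $i\in I$. This is a simplicial complex. We show that it is nonempty and contractible.

Since $x$ is not a solution, there are $a\in S$ and $k$ such that

$$\Phi_i(x,a)\le0\ \text{ for all } i,\qquad \Phi_k(x,a)<0.$$

Thus $\{k\}\in\mathcal K(x)$. Let $I\in\mathcal K(x)$, and choose $b\in S$ with $\Phi_i(x,b)<0$ for $i\in I$. By upper semicontinuity on segments, there is $\eta\in(0,1]$ such that $\Phi_k(x,[a,b]_t)<0$ for all $t\in(0,\eta)^N$. By (a), one of these points $c=[a,b]_t$ lies in $S$.

For $i\in I$, the function $\phi_i(x,\cdot)$ is nonpositive at $a_{j(i)}$ and negative at $b_{j(i)}$. Since $0<t_{j(i)}<1$, explicit quasiconvexity gives $\Phi_i(x,c)<0$. Hence $I\cup\{k\}\in\mathcal K(x)$. It follows that $|\mathcal K(x)|$ is star-shaped about the $k$th vertex.

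Step 2. Each set $\{x\mid I\in\mathcal K(x)\}$ is open, by upper semicontinuity in the first argument. Lemma 2.4 provides a continuous selection $\mu(x)\in|\mathcal K(x)|$. Put

$$J(x)=\{i\mid\mu_i(x)\ge1/m\},\qquad P(x)=\{y\in S\mid\Phi_i(x,y)<0\text{ for all }i\in J(x)\}.$$

The set $J(x)$ is a nonempty subset of the support of $\mu(x)$. Hence $J(x)\in\mathcal K(x)$, and $P(x)\ne\emptyset$. Each inequality defining $P(x)$ confines one block of $y$ to a convex set, so $P(x)$ is the intersection of $S$ with a box.

For $x'$ near $x$ we have $J(x')\subseteq J(x)$. Together with upper semicontinuity, this shows that $\{x\mid y\in P(x)\}$ is open for every $y$. Lemma 2.3 gives $x\in P(x)$, which contradicts $\Phi(x,x)=0$.

Step 3. We prove that (c) implies (a). Suppose that Definition 2.1(i) fails for $a$, $b$ and $\eta$. The set

$$T=\{t\in[0,\eta)^N\mid[a,b]_t\in S\}$$

contains $0$, and each of its elements has a zero coordinate. Choose $s\in T$ with as many positive coordinates as possible, and $k$ with $s_k=0$. Then $a_k\ne b_k$, since otherwise $s_k$ could be made positive without changing $[a,b]_s$.

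Let $z=[a,b]_s$, let $A$ be the product of the segments $[z_j,b_j]$, and let $\delta=\eta-\max_js_j>0$. Write each $x\in A$ uniquely as $x=[z,b]_{\xi(x)}$, with $\xi_j(x)=0$ when $z_j=b_j$. Then $x=[a,b]_t$, where $t_j=s_j+\xi_j(x)(1-s_j)$. If $x\in S$ and $\sum_j\xi_j(x)<\delta$, then $t\in T$ and $t\ge s$, so $t_k=0$ by the choice of $s$. Therefore

$$x\in S\cap A,\quad \xi_k(x)>0\quad\Longrightarrow\quad\sum_j\xi_j(x)\ge\delta. \tag{3.1}$$

Take

$$g=\frac12\sum_j\xi_j^2+\frac12\Big(\sum_j\xi_j\Big)^2-\delta\xi_k,\qquad\Phi_j(x,y)=\frac{\partial g}{\partial\xi_j}(\xi(x))\,\big(\xi_j(y)-\xi_j(x)\big).$$

We have $\Phi(z,b)=-\delta e_k$, so $z$ is not a solution. Let $x\in S\cap A$ with $x\ne z$. Whenever $\xi_j(x)>0$, the derivative $\partial g/\partial\xi_j$ is positive at $\xi(x)$; for $j=k$ this follows from (3.1). Hence $\Phi(x,z)\in-\mathbb R^N_+\setminus\{0\}$. There is no solution, so (c) fails. $\square$

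**Remark 3.1.** Linear scalarization fails on every nonconvex set. Let the spaces be Euclidean, take $p\in\operatorname{co}S\setminus S$, and put $\Phi_j(x,y)=\langle x_j-p_j,y_j-x_j\rangle$. Suppose that $x\in S$ and weights $c_j>0$ satisfy $\sum_jc_j\Phi_j(x,y)\ge0$ for all $y\in S$. This affine inequality extends to $y=p$ and gives $x=p$, which is impossible. Nevertheless, a strong solution exists if $S$ is compact and asynchronously convex.

We turn to assumptions on the lower level itself. For a convex game $\psi$ and a dilating cone $H$, consider the condition

$$\psi(y,x)\notin H\quad\text{for all }x\in S_\psi\text{ and }y\in K. \tag{3.2}$$

Condition (1.1) implies (3.2) for every dilating cone. One such cone suffices for the regularization method used in [7].

**Theorem 3.2.** *Let $K$ be compact, and suppose that:*

- (i) *$\psi$ and $\Phi$ are convex games on $K$;*
- (ii) *$\psi$ satisfies (3.2) for a dilating cone $H$.*

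*Then $S_{\psi+\varepsilon\Phi}\ne\emptyset$ for every $\varepsilon>0$. If $x^\varepsilon\in S_{\psi+\varepsilon\Phi}$, every cluster point $\bar x$ of $(x^\varepsilon)$ as $\varepsilon\to0$ belongs to $S_\psi$ and satisfies*

$$\Phi(\bar x,y)\notin-H\quad\text{for all }y\in S_\psi.$$

*In particular, $\bar x$ solves (BSVEP) with $A=K$.*

*Proof.* Theorem 3.1 with $S=A=K$ gives $x^\varepsilon$. By (2.1),

$$\psi(x^\varepsilon,y)+\varepsilon\Phi(x^\varepsilon,y)\in\mathbb R^N_+\quad\text{for all }y\in K. \tag{3.3}$$

Each $\Phi_j(\cdot,y)$ is bounded above on $K$, and each $\psi_j(\cdot,y)$ is upper semicontinuous. Hence $\psi_j(\bar x,y)\ge0$ for all $j$ and $y$, that is, $\bar x\in S_\psi$.

Let $y\in S_\psi$. If $\Phi(x^\varepsilon,y)\in-H$, then (3.3) gives $\psi(x^\varepsilon,y)\in H+\mathbb R^N_+\subseteq H$, contrary to (3.2). Thus no $x^\varepsilon$ belongs to $\{x\mid\Phi(x,y)\in-H\}$. This set is open, because the components of $\Phi(\cdot,y)$ are upper semicontinuous, $H$ is open, and $H+\mathbb R^N_+\subseteq H$. So it does not contain $\bar x$. $\square$

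**Remark 3.2.** Let the spaces be Euclidean, let $G:K\to X$ be continuous, and let

$$\psi_j(x,y)=\langle G_j(x),y_j-x_j\rangle. \tag{3.4}$$

Then $S_\psi$ is the solution set of the variational inequality for $G$ on $K$. Put $z_j=\langle G_j(x)-G_j(y),x_j-y_j\rangle$. The map $G$ has the $P_*(\kappa)$ property, $\kappa\ge0$, if $(1+4\kappa)\sum_jz_j^+\ge\sum_jz_j^-$ for all $x,y$. For $\kappa=0$ this is monotonicity. Since $\psi(y,x)+\psi(x,y)=-z$, every such map satisfies (3.2) with

$$H=\Big\{w\ \Big|\ \sum_jw_j^+>(1+4\kappa)\sum_jw_j^-\Big\}.$$

The next theorem identifies the solution sets allowed by (3.2). It also gives a counterpart of Theorem 3.1 for Henig solutions, in which no additional constraint $A$ is needed.

**Theorem 3.3.** *Let the spaces $X_j$ be Euclidean, let $K$ be compact, and let $S\subseteq K$ be nonempty and compact. The following statements are equivalent:*

- (a) *$S$ is uniformly asynchronously convex.*
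- (b) *$S=S_\psi$ for a bifunction (3.4), with $G$ continuous, that satisfies (3.2) for some dilating cone.*
- (c) *There is a dilating cone $H$ such that, for every convex game $\Phi$ on $K$, some $\bar x\in S$ satisfies $\Phi(\bar x,y)\notin-H$ for all $y\in S$.*

*Proof.* Theorem 3.2 shows that (b) implies (c). In Steps 1–3 we prove that (a) implies (b). Let $M$ be as in Definition 2.1(ii). Put $\theta(r)=\min\{r,Mr\}$ and

$$H=\Big\{w\in\mathbb R^N\ \Big|\ \sum_j\theta(w_j)>0\Big\}.$$

This is a dilating cone. Use the norm $\|x\|=\max_j|x_j|$, and let $d(x)$ be the distance from $x$ to $S$. For $x\in K\setminus S$, call $(a,\lambda)\in S\times\Delta_N$ a *supporting pair* if

$$\|x-a\|=d(x),\qquad |x_j-a_j|=d(x)\ \text{ whenever }\lambda_j>0, \tag{3.5}$$

$$\sum_j\lambda_j\,\theta\big(\langle x_j-a_j,y_j-a_j\rangle\big)\le0\quad\text{for all }y\in S. \tag{3.6}$$

Step 1. Supporting pairs exist. For an even integer $p\ge4$, let $a^p$ minimize $\sum_j|x_j-a_j|^p$ over $a\in S$. Let $\lambda^p\in\Delta_N$ be proportional to $(|x_j-a^p_j|^{p-2})_j$. Given $y\in S$ and small $s>0$, choose $t\in[s,Ms]^N$ with $[a^p,y]_t\in S$. Minimality and Taylor's formula give

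$$\sum_j\frac{t_j}{s}\,\lambda^p_j\langle x_j-a^p_j,y_j-a^p_j\rangle\le O(s).$$

Since $\theta(r)\le(t_j/s)r$ for every real $r$, letting $s\to0$ proves (3.6) for $(a^p,\lambda^p)$. Moreover,

$$\|x-a^p\|\le N^{1/p}d(x),\qquad\lambda^p_j\le\big(|x_j-a_j^p|/d(x)\big)^{p-2}.$$

Hence every cluster point of $(a^p,\lambda^p)$ as $p\to\infty$ is a supporting pair.

Step 2. Let $\mathcal N(x)$ be the set of vectors $(\lambda_j(x_j-a_j))_j$ given by supporting pairs. The map $\mathcal N$ is bounded and has closed graph over $K\setminus S$. It is therefore upper semicontinuous with compact values. We show that these values are convex.

Let $(a,\lambda)$ and $(a',\lambda')$ be supporting pairs for $x$. If $\lambda_j>0$, then $|x_j-a'_j|\le|x_j-a_j|$, so

$$2\langle x_j-a_j,a'_j-a_j\rangle\ge|a'_j-a_j|^2.$$

Taking $y=a'$ in (3.6), we get $a_j'=a_j$ whenever $\lambda_j>0$. By symmetry, the same holds whenever $\lambda'_j>0$. Thus $(a,\lambda')$ is also a supporting pair, and it gives the same vector as $(a',\lambda')$. All of $\mathcal N(x)$ is therefore obtained from one point $a$. For fixed $a$, conditions (3.5) and (3.6) define a convex set of vectors $\lambda$, so $\mathcal N(x)$ is convex.

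Step 3. Since $S$ is compact, the set

$$O=\Big\{(x,v)\in(K\setminus S)\times X\ \Big|\ \sum_j\theta\big(\langle v_j,y_j-x_j\rangle\big)<0\text{ for all }y\in S\Big\}$$

is relatively open. It contains the graph of $\mathcal N$. Indeed, for the vector $v$ of a supporting pair,

$$\langle v_j,y_j-x_j\rangle=\lambda_j\big(\langle x_j-a_j,y_j-a_j\rangle-d(x)^2\big).$$

As $\theta$ has slope at least $1$, (3.6) bounds the sum defining $O$ by $-d(x)^2$.

We now follow Cellina's approximation argument [27], with balls taken in $K\setminus S$. For each $z\in K\setminus S$, choose a convex neighbourhood $V_z$ of $\mathcal N(z)$ and $\rho_z>0$ such that

$$B(z,2\rho_z)\times V_z\subseteq O,\qquad\mathcal N(B(z,2\rho_z))\subseteq V_z.$$

Take a locally finite partition of unity $(p_\alpha)$ subordinate to balls $B(z_\alpha,\rho_{z_\alpha})$. Choose $v^\alpha\in\mathcal N(z_\alpha)$, and put $F=\sum_\alpha p_\alpha v^\alpha$. At a point $x$, let $\beta$ have the largest radius among the indices with $p_\alpha(x)>0$. All the corresponding centres lie in $B(z_\beta,2\rho_{z_\beta})$. Hence $F(x)\in V_{z_\beta}$, and $(x,F(x))\in O$.

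The map $F$ is continuous and bounded. Thus $G(x)=d(x)F(x)$, extended by zero on $S$, is continuous on $K$. Define $\psi$ by (3.4). Clearly $S\subseteq S_\psi$. For $x\notin S$ and $y\in S$ we have $\sum_j\theta(\psi_j(x,y))<0$. So some $\psi_j(x,y)$ is negative, and $x\notin S_\psi$ by (2.1). The same inequality, together with $G=0$ on $S$, gives (3.2).

Step 4. We prove that (c) implies (a). Since $H$ is an open cone containing every $e_j$, there is $L\ge1$ with $(L+1)e_j-(1,\dots,1)\in H$ for all $j$. Consequently,

$$\sigma>0,\quad\min_jw_j\ge-\sigma,\quad\max_jw_j\ge L\sigma\quad\Longrightarrow\quad w\in H. \tag{3.7}$$

Put $M=4L^2$, and fix $a,b\in S$ and $s\in(0,1/M]$. Let $f:\mathbb R\to[-2L,1]$ be continuous, equal to $-2L$ on $(-\infty,s]$ and to $1$ on $[2s,\infty)$. If $a_j\ne b_j$, choose an affine function $\xi_j$ on $X_j$ with $\xi_j(a_j)=0$ and $\xi_j(b_j)=1$, and put

$$\Phi_j(x,y)=f(\xi_j(x_j))\big(\xi_j(y_j)-\xi_j(x_j)\big).$$

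If $a_j=b_j$, put $\Phi_j=0$. Let $r(x)\in\mathbb R^N_+$ have components $\operatorname{dist}(x_j,[a_j,b_j])$.

Apply (c) to the convex games $\Phi(x,y)+n(r(y)-r(x))$, $n\in\mathbb N$. We obtain $x^n\in S$ with

$$n\,r(x^n)-\Phi(x^n,y)\notin H\quad\text{for }y\in\{a,b\}.$$

In particular, $-\Phi(x^n,y)\notin H$. Let $x\in S$ be a cluster point of $(x^n)$. Since $H$ is open, $-\Phi(x,a)\notin H$ and $-\Phi(x,b)\notin H$. Dividing the displayed relation by $n$ also gives $r(x)\notin H$, so $r(x)=0$. Thus $x=[a,b]_t$ for some $t\in[0,1]^N$, where we take $t_j=s$ if $a_j=b_j$.

Consider the indices with $a_j\ne b_j$. The number $-\Phi_j(x,b)=-f(t_j)(1-t_j)$ is at least $-1$, and it is at least $L$ if $t_j\le s$. By (3.7), all these indices satisfy $t_j>s$. The number $-\Phi_j(x,a)=f(t_j)t_j$ is at least $-4Ls$, and it is at least $4L^2s$ if $t_j\ge Ms$. By (3.7) again, all of them satisfy $t_j<Ms$. Hence $t\in[s,Ms]^N$. $\square$

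**Corollary 3.1.** *Let the spaces be Euclidean, let $K$ be compact, and let $\psi$ be a convex game satisfying (3.2) for some dilating cone. Then $S_\psi$ is nonempty, compact and uniformly asynchronously convex. Problem (BSVEP) has a solution for every closed box $A\subseteq K$ meeting $S_\psi$ and every $\Phi$ of Nash type.*

*Proof.* By (2.1) and Theorem 3.2, $S_\psi$ is nonempty and compact and satisfies Theorem 3.3(c). Apply Theorems 3.3 and 3.1. $\square$

**Example 3.1.** Let $K=[1,2]\times[1,4]$, $g(x)=x_1^2-x_2$ and $G=(g,-g)$, with $\psi$ given by (3.4). A solution with $g>0$ would have to be $(1,4)$, and a solution with $g<0$ would have to be $(2,1)$. In both cases $g$ has the opposite sign there. Hence $S_\psi$ is the parabolic arc $\{g=0\}$, which is not convex. For $x\in S_\psi$ and $y\in K$,

$$(x_1+y_1)\psi_1(y,x)+\psi_2(y,x)=-g(y)^2\le0.$$

Since $2\le x_1+y_1\le4$, condition (3.2) holds with $H=\{w\mid2w_1+w_2>0,\ 4w_1+w_2>0\}$.

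## 4. STRONG VECTOR EQUILIBRIA OVER AN EFFICIENT SET

In this section the lower level is the Pareto minimization of $f=(f_1,\dots,f_l)$ on $K$. Thus $\psi(x,y)=f(y)-f(x)$ and $C=\mathbb R^l_+$.

In both theorems below, the $f_i$ are strictly convex and $\sum_i\lambda_if_i$ has a unique minimizer $x(\lambda)$ for every $\lambda\in\Delta_l$. Uniqueness makes $x(\lambda)$ efficient. Conversely, by separation, every efficient point minimizes a weighted sum. Hence

$$S_\psi=\{x(\lambda)\mid\lambda\in\Delta_l\}.$$

**Theorem 4.1.** *Let $K$ be a product of compact intervals $K_j$, and suppose that:*

- (i) *$f_i(x)=\sum_jf_{ij}(x_j)$, where each $f_{ij}$ is strictly convex and continuously differentiable on $K_j$;*
- (ii) *each derivative $f'_{ij}$ has a zero in $K_j$.*

*Then $S_\psi$ is compact and asynchronously convex. Problem (BSVEP) has a solution for every closed box $A\subseteq K$ meeting $S_\psi$ and every $\Phi$ of Nash type.*

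*Proof.* The function $g_j(\lambda,u)=\sum_i\lambda_if'_{ij}(u)$ is strictly increasing in $u$. By (ii), it is nonpositive at the left end of $K_j$ and nonnegative at the right end. So $x_j(\lambda)$ is its unique zero, and it depends continuously on $\lambda$. In particular, $S_\psi$ is compact.

Let $a=x(\lambda)$, $b=x(\mu)$ and $\nu=(1-s)\lambda+s\mu$, where $0<s<1$. If $a_j=b_j$, then $x_j(\nu)=a_j$. If $a_j<b_j$, then

$$g_j(\nu,a_j)=s\,g_j(\mu,a_j)<0<(1-s)\,g_j(\lambda,b_j)=g_j(\nu,b_j),$$

so $a_j<x_j(\nu)<b_j$. The case $a_j>b_j$ is symmetric. Since $x(\nu)\to a$ as $s\to0$, the set $S_\psi$ is asynchronously convex. Theorem 3.1 completes the proof. $\square$

For quadratic criteria, the Hessians that guarantee solvability can be described exactly, with blocks of any finite dimension.

**Theorem 4.2.** *Let the spaces be Euclidean, let $K=X$, and let $Q_1,\dots,Q_l$ be symmetric positive definite operators on $X$. Put $f_i(x)=\langle Q_i(x-a^i),x-a^i\rangle$. The following statements are equivalent:*

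- (a) *Problem (BSVEP) has a solution for all $a^1,\dots,a^l\in X$, every closed box $A$ meeting $S_\psi$, and every $\Phi$ of Nash type.*
- (b) *For all $i$ and $j$, the operator $Q_1^{-1}Q_i$ acts on the subspace $X_j$ as multiplication by a scalar.*

*Proof.* The point $x(\lambda)$ solves $\sum_i\lambda_iQ_i(x-a^i)=0$, so $S_\psi$ is compact. By Theorem 3.1, (a) says that $S_\psi$ is asynchronously convex for every choice of the $a^i$.

Assume (b), and denote the scalars by $d_{ij}$. They are positive because the $Q_i$ are positive definite. With $w_j(\lambda)=\sum_i\lambda_id_{ij}$, we have

$$x_j(\lambda)=\frac1{w_j(\lambda)}\sum_i\lambda_id_{ij}a^i_j.$$

For $\nu=(1-s)\lambda+s\mu$, this gives $x(\nu)=[x(\lambda),x(\mu)]_t$ with $t_j=s\,w_j(\mu)/w_j(\nu)$. These numbers are positive and tend to $0$ with $s$, which proves (a).

Assume (a), and let $v\in X_j\setminus\{0\}$. Put $q_i=Q_iv/\langle Q_iv,v\rangle$. Let $q$ be an extreme point of $\operatorname{co}\{q_1,\dots,q_l\}$, and let $I=\{i\mid q_i=q\}$. Suppose that $I\ne\{1,\dots,l\}$. Take $a^i=v$ for $i\in I$ and $a^i=0$ otherwise. Then $0,v\in S_\psi$, so $\tau v\in S_\psi$ for some $\tau\in(0,1)$. Hence, for some $\lambda\in\Delta_l$,

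$$(1-\tau)\sum_{i\in I}\lambda_iQ_iv=\tau\sum_{i\notin I}\lambda_iQ_iv.$$

The two sides have the same inner product with $v$, and it is positive because $\lambda\neq0$. Dividing by it expresses $q$ as a convex combination of the $q_i$ with $i\notin I$, a contradiction.

Thus all the vectors $Q_iv$ are parallel. Every nonzero vector of $X_j$ is therefore an eigenvector of $Q_1^{-1}Q_i$, which proves (b). $\square$

**Example 4.1.** On $K=[0,1]^2$, take $f_1(x)=x_1^2+x_2^4$ and $f_2(x)=(x_1-1)^2+(x_2-1)^2$. The efficient set is the arc

$$x_1(1-x_2)=2x_2^3(1-x_1)$$

joining $(0,0)$ to $(1,1)$. Theorem 4.1 applies. Near the origin, $x_1/x_2\to0$ along the arc, so the arc is not uniformly asynchronously convex. Thus Theorem 3.1 covers efficient sets that are not solution sets of any convex game satisfying (3.2).

## 5. RESTRICTED EQUILIBRIA AND VECTOR SADDLE POINTS

Let a set $S\subseteq K$, for instance a lower level solution set, be the shared constraint of a game. At $x\in S$, player $j$ may choose from

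$$S_j(x_{-j})=\{u\in K_j\mid(u,x_{-j})\in S\}.$$

**Theorem 5.1.** *Let player $j$ have the cost function $h_j:K\to\mathbb R^{m_j}$, and suppose that:*

- (i) *$S$ is nonempty, compact and asynchronously convex;*
- (ii) *each component of $h_j$ is continuous on $K$ and explicitly quasiconvex in $x_j$.*

*Then there is $\bar x\in S$ such that, for every $j$, the point $\bar x_j$ is a Pareto minimizer of $h_j(\cdot,\bar x_{-j})$ on $S_j(\bar x_{-j})$.*

*Proof.* The components of the vectors $h_j(y_j,x_{-j})-h_j(x)$, $j=1,\dots,N$, form a bifunction $\Phi$ of Nash type. Let $\bar x$ be given by Theorem 3.1 with $A=K$. If $y\in S$ differs from $\bar x$ only in block $j$, the components of $\Phi(\bar x,y)$ belonging to the other players vanish. Hence $h_j(y)-h_j(\bar x)\notin-\mathbb R^{m_j}_+\setminus\{0\}$. $\square$

For convex $S$ and scalar costs that are convex in each player's own variable, this is Rosen's existence theorem [8].

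Now let $N=2$, let $Y$ be a real Hausdorff topological vector space ordered by a closed convex cone $C$, and let $\varphi:K\to Y$. As in [7], a point $\bar x\in S$ is a *restricted strong $C$-saddle point* if

$$\varphi(u,\bar x_2)-\varphi(\bar x)\notin C\setminus\{0\},\qquad\varphi(\bar x_1,v)-\varphi(\bar x)\notin-C\setminus\{0\}$$

for all $u\in S_1(\bar x_2)$ and $v\in S_2(\bar x_1)$. We write $C^\sharp$ for the set of continuous linear functionals that are positive on $C\setminus\{0\}$.

**Theorem 5.2.** *Let $c^*\in C^\sharp$ and $g=c^*\circ\varphi$, and suppose that:*

- (i) *$S$ is nonempty, compact and asynchronously convex;*
- (ii) *$g$ is upper semicontinuous and concave in its first argument, and lower semicontinuous and convex in its second argument;*
- (iii) *the restriction of $g$ to $S$ is continuous.*

*Then $\varphi$ has a restricted strong $C$-saddle point.*

*Proof.* The bifunction

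$$\Phi(x,y)=\big(g(x)-g(y_1,x_2),\ g(x_1,y_2)-g(x)\big)$$

is of Nash type on $S\times K$. Let $\bar x$ be given by Theorem 3.1. Testing with $y=(u,\bar x_2)$ and $y=(\bar x_1,v)$ gives

$$g(u,\bar x_2)\le g(\bar x)\le g(\bar x_1,v)$$

for $u\in S_1(\bar x_2)$ and $v\in S_2(\bar x_1)$. The conclusion follows because $c^*\in C^\sharp$. $\square$

The assumptions on $\varphi$ in [7, Theorem 5.2] imply (ii). Assumption (iii) is not required there. In return, $S$ may now be any of the solution sets provided by Corollary 3.1, Theorem 4.1 or Theorem 4.2(b).

For equilibria against unilateral deviations alone, asynchronous convexity is sufficient but not necessary. If $S$ consists of two points that differ in two blocks, both points are such equilibria. The last example shows that the hypothesis nevertheless cannot be relaxed to the existence of paths with monotone coordinates.

**Example 5.1.** Consider four scalar players, with $K=[0,1]^4$ and

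$$S=\{x\in K\mid x_1x_2=x_3x_4=0\}=\{(u^+,u^-,v^+,v^-)\mid u,v\in[-1,1]\},$$

where $u=x_1-x_2$ and $v=x_3-x_4$. Moving $(u,v)$ along a segment joins any two points of $S$ by a path on which every coordinate is monotone.

Give player $j$ the cost $\frac12(x_j-p_j(x))^2$, where

$$p(x)=(1-v,\ 1+v,\ 1+u,\ 1-u).$$

The linear part of $p$ is skew-symmetric, so the game is strongly monotone. Suppose that $x\in S$ is an equilibrium. If $u=0$, players 1 and 2 are each free to move, and one of them gains because $p_1+p_2=2$. Thus $u\ne0$, and likewise $v\ne0$. A player with a positive coordinate may choose any value in $[0,1]$, so that coordinate equals $\min\{1,p_j(x)\}$. Therefore

$$|u|=\min\{1,\ 1-v\operatorname{sgn}u\},\qquad|v|=\min\{1,\ 1+u\operatorname{sgn}v\}.$$

If $uv>0$, these equations give $|v|=1$ and $u=0$. If $uv<0$, they give $|u|=1$ and $v=0$. Hence the game has no equilibrium.

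The same set shows that two earlier hypotheses are needed. First, $S$ is the efficient set on $K$ of the four functions $|x-(\sigma,-\sigma,\tau,-\tau)|^2$, $\sigma,\tau\in\{-1,1\}$. Indeed, their weighted sums are minimized at the projections of the points $(u,-u,v,-v)$ onto $K$. So assumption (ii) of Theorem 4.1 cannot be omitted.

Second, $S=S_\psi$ for the bifunction (3.4) with $G(x)=(x_1x_2,x_1x_2,x_3x_4,x_3x_4)$. For $x\in S$, the vector $\psi(y,x)$ vanishes if $y\in S$ and has a negative component otherwise. Hence $\psi(y,x)\notin\mathbb R^4_+\setminus\{0\}$. So the dilating cone in Theorem 3.2 and Corollary 3.1 cannot be replaced by $\mathbb R^N_+\setminus\{0\}$.
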